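# The Worst-Case Cost of CoLA: Sharp Bounds for Replacing Low-Rank Activations by Auto-Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

CoLA replaces a layer $\sigma(Wx)$ by a width-$r$ auto-encoder $B\sigma(Ax)$, on the evidence that activations have low effective rank. We determine what this evidence guarantees in the worst case over input distributions. Keeping $r$ of the original neurons is known to give squared error at most $1+k/(r+1-k)$ times that of the best rank-$k$ approximation. For SiLU and GELU, we prove that **training the encoder does not lower this factor, even with an arbitrary decoder**: it is exact for $k=r$ and $k=1$, and asymptotically exact as $r-k\to\infty$, uniformly in $k$. We also find the limiting worst-case loss in terms of the effective rank of the centered activations. If $k$ directions hold **95%** of the variance, the best width-$k$ auto-encoder with an output bias loses **24.4%** in the worst case as $k\to\infty$. For ReLU, and for uncentered effective rank, we prove the width-$k$ results up to absolute constants.

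## 1 Introduction

Liu et al. (2025) observed that the activation matrices of language models have rapidly decaying spectra. Their architecture, CoLA, replaces each full-size layer by a narrow auto-encoder and performs well in pre-training.

**Motivation:** For a linear layer, the Eckart–Young theorem turns a small spectral tail into a narrow layer with exactly that error. For an MLP layer $y=\sigma(Wx)$, projecting onto the principal components requires computing $y$ first, whereas CoLA sees only $r$ linear measurements of $x$. We ask how much this restriction can cost.

**Limitations of existing bounds:** The recovery bound of Liu et al. (Theorem 3.4) contains the optimal auto-encoder error as an additive term. They leave open the analysis of an MLP layer replaced by $B\sigma(Ax)$ with no outer activation, which is the form used in their largest models. Column subset selection gives an upper bound for this case. Its lower bounds do not apply, because a trained encoder can create new neurons.

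**Contributions:**

- For SiLU and GELU, the activations used by Liu et al., we find the worst-case error for **every covariance spectrum** with bounded condition number, up to a lower-order term in the dimension.
- For the same activations, we show that the factor $1+k/(r+1-k)$ is exact for $k\in\{1,r\}$ and asymptotically exact as $r-k\to\infty$.
- We derive the sharp asymptotic trade-off between width, error and centered effective rank.
- For all activations within bounded distance of ReLU, we show that setting the width to the uncentered effective rank $r_\alpha$ gives worst-case relative squared error $\Theta(\sqrt{1-\alpha})$. Projection gives at most $1-\alpha$.

| | Encoder | Decoder | Lower bound on the factor |
|---|---|---|---|
| Deshpande et al. (2006) | subset of coordinates | linear | $k+1$ at $r=k$ |
| Guruswami and Sinop (2012) | subset of coordinates | linear | $1+k/r$ |
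| **This paper** (SiLU, GELU) | **any linear map of the input** | **any function** | both of these, and $1+\frac{(1-o(1))k}{r+1-k}$ as $r-k\to\infty$ |

*Table 1: Lower bounds on squared error relative to the rank-$k$ spectral tail.*

## 2 Related Work

**Neuron Selection.** Selecting neurons and refitting the output weights is an established compression method (Mariet and Sra, 2016; Chee et al., 2022). Our upper bounds use the volume sampling results of Deshpande et al. (2006) and Guruswami and Sinop (2012). The two simplest covariances in our proofs are modeled on their examples.

**Auto-Encoder Theory.** Zhang and Saab (2025) prove recovery guarantees for low-rank compression of networks. Shevchenko et al. (2023) find the limits of two-layer auto-encoders that reconstruct a Gaussian input. Here the target is the output of another layer, and the benchmark is its spectrum.

**Sketching and Random Signs.** Dereziński et al. (2020) describe the error of random projections through an equation like the one in Lemma B.3. Epperly and Webber (2026) prove sharp lower bounds for sketches chosen independently of the data. Our encoder may depend on the data. That random signs can produce asymptotic freeness is known from Anderson and Farrell (2014), who use signed permutations and a Frobenius-norm estimate of the kind used in Lemma B.2. Freeness that holds uniformly over diagonal matrices goes back to Voiculescu (1998); Jekel and Kunnawalkam Elayavalli (2024) obtain such uniformity by concentration and nets. We combine these techniques.

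## 3 Limits of Low-Rank Activation

### 3.1 A Motivating Example

Take $W=I_d$ with $d=k+1$. Let the activations fluctuate just above the minimum of SiLU, with covariance proportional to $(ss^\top+\mu I)^{-1}$, where $s\in\{\pm1\}^d$ and $\mu$ is small. Discarding the direction $s$ costs about $1/d$.

Each activation value has two preimages, at which the slopes are nearly opposite. Choose each input coordinate between them by a fair coin. An encoder of width $k$ misses some unit direction $z$. In activation space this direction is approximately $Dz$, with $D$ a random diagonal sign matrix. Since $\mathbb E(s^\top Dz)^2=1$ for every $z$, no encoder can align its missing direction with $s$. We will show that the error is then at least about $1$, a loss of $k+1$.

### 3.2 Setting

Let $\sigma$ be continuous. A *layer* consists of a matrix $W$ and a random input $x$ such that $y=\sigma(Wx)$ is bounded. With $A$ ranging over matrices with $r$ rows, define

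$$
\begin{aligned}
\mathcal E_\sigma(r)^2&=\inf_{A,B}\mathbb E\|y-B\sigma(Ax)\|^2,\\
\mathcal E_{\rm bias}(r)^2&=\inf_{A,B,b}\mathbb E\|y-B\sigma(Ax)-b\|^2,\\
\mathcal E_{\rm any}(r)^2&=\inf_{A,\ f\text{ measurable}}\mathbb E\|y-f(Ax)\|^2 .
\end{aligned}
$$

Then $\mathcal E_{\rm any}\le\mathcal E_{\rm bias}\le\mathcal E_\sigma$. When $x$ is uniform on the columns of a data matrix, $\mathcal E_\sigma$ is the error of Liu et al. up to normalization. Lower bounds on $\mathcal E_{\rm any}$ also cover their variant $\sigma(B\sigma(Ax))$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E\,yy^\top$. The spectral tail and effective rank are

$$
s_{>k}(y)^2=\sum_{i>k}\lambda_i=\min_{\dim U\le k}\mathbb E\,\mathrm{dist}(y,U)^2,
\qquad
r_\alpha(y)=\min\{k: s_{>k}(y)^2\le(1-\alpha)\mathbb E\|y\|^2\}.
$$

With $e_j$ the elementary symmetric polynomials, put

$$V_r(\lambda)=(r+1)\,e_{r+1}(\lambda)/e_r(\lambda),$$

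interpreted as $0$ when $e_{r+1}(\lambda)=0$. Suprema of ratios are over layers of all dimensions for which the denominator is positive.

We call $\sigma$ *folded* if it is $C^2$, $\sigma(0)=0$, $\sigma'(0)\ne0$, and $\sigma'(t_*)=0\ne\sigma''(t_*)$ for some $t_*$. SiLU is folded because $\sigma'(t)=e^t(1+e^t+t)/(1+e^t)^2$ has a simple zero. GELU is folded because $\sigma'(-1)<0<\sigma'(0)$ and $\sigma''>0$ on $[-1,0]$.

### 3.3 Theoretical Analysis

We first record what neuron selection achieves. All proofs are in Appendix A.

**Proposition 3.1** (consequence of Deshpande et al., 2006, and Guruswami and Sinop, 2012). *For every layer and $1\le k\le r$, with $\lambda$ the spectrum of $\mathbb E\,yy^\top$,*

$$\mathcal E_\sigma(r)^2\le V_r(\lambda)\le\Big(1+\frac{k}{r+1-k}\Big)s_{>k}(y)^2 .$$

*Also $\mathcal E_{\rm bias}(r)^2\le V_r(\lambda')$, where $\lambda'$ is the spectrum of $\operatorname{Cov}y$.*

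The next theorem gives a single layer on which this bound is nearly attained at all widths at once.

**Theorem 3.2.** *Let $\sigma$ be folded, $\kappa\ge1$ and $\delta>0$. For all $d\ge d_0(\kappa,\delta)$ and every $\lambda\in[1,\kappa]^d$, there is a layer with $W=I_d$ whose covariance has spectrum $\gamma\lambda$, for some $\gamma>0$, such that for all $1\le r<d$,*

$$\gamma\,(V_r(\lambda)-\delta d)\le\mathcal E_{\rm any}(r)^2\le\mathcal E_{\rm bias}(r)^2\le\gamma V_r(\lambda).$$

We now compare with the spectral tail. Let $\mathcal E$ be any one of the three errors, and set

$$\Gamma(k,r)=\sup\ \mathcal E(r)^2/s_{>k}(y)^2 .$$

**Theorem 3.3.** *Let $\sigma$ be folded. Then $\Gamma(k,k)=k+1$ and $\Gamma(1,r)=1+1/r$. For every $\delta\in(0,1)$ there is $m_0(\delta)$ such that, whenever $k\ge1$ and $r-k\ge m_0(\delta)$,*

$$1+\frac{(1-\delta)k}{r+1-k}\le\Gamma(k,r)\le1+\frac{k}{r+1-k}.$$

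Since $\Gamma$ is nonincreasing in $r$, it follows that $\Gamma(k,r)-1$ is within an absolute constant factor of $k/(r+1-k)$ for all $k\le r$.

In practice one measures the effective rank at a fixed level, such as $\alpha=0.95$. The next theorem gives the exact asymptotic guarantee that such a measurement provides.

**Theorem 3.4.** *Let $\sigma$ be folded, $0<\alpha<1$ and $c>0$. Let $\mathcal E$ be $\mathcal E_{\rm bias}$ or $\mathcal E_{\rm any}$. As $k\to\infty$ with $r/k\to c$,*

$$
\sup_{r_\alpha(y-\mathbb Ey)\le k}\frac{\mathcal E(r)^2}{\operatorname{tr}\operatorname{Cov}y}\ \longrightarrow\ \mathcal L(\alpha,c):=\frac{1-\alpha c+\sqrt{(1-\alpha c)^2+4\alpha(1-\alpha)c}}{2}.
$$

| $\alpha$ | Rank-$k$ projection | $r=k$ | $r=1.5k$ | $r=2k$ | $r=4k$ |
|---|---|---|---|---|---|
| 0.95 | 5% | 24.4% | 12.9% | 9.5% | 6.6% |
| 0.99 | 1% | 10.5% | 2.9% | 2.0% | 1.3% |

*Table 2: Limiting worst-case fraction of variance lost.*

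Note that $\mathcal L(\alpha,1)\sim\sqrt{1-\alpha}$ as $\alpha\to1$. A different construction shows that this square-root loss requires neither centering nor a fold. It covers ReLU and softplus as well as SiLU and GELU.

**Theorem 3.5.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\sup_t|\sigma(t)-\max(t,0)|<\infty$, and let $\mathcal E$ be any of the three errors. Then $\Gamma(k,k)\ge c_0(k+1)$ for all $k\ge1$, and for all $0<\alpha<1$,*

$$c_0\sqrt{1-\alpha}\le\sup\frac{\mathcal E(r_\alpha(y))^2}{\mathbb E\|y\|^2}\le\sqrt{6(1-\alpha)}.$$

An arbitrary decoder can memorize a finite data set. For CoLA itself, the lower bounds persist on finite data.

**Proposition 3.6.** *Let $\sigma$ be ReLU, SiLU or GELU. The applicable statements of Theorems 3.3–3.5 about $\mathcal E_\sigma$ and $\mathcal E_{\rm bias}$ remain true when the suprema are restricted to finite data matrices.*

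## 4 Conclusions

Low-rank activations guarantee a good auto-encoder, but the guarantee needs extra width. For SiLU and GELU, ensuring squared error within a fixed factor $C>1$ of the rank-$k$ tail requires asymptotically $Ck/(C-1)$ neurons, and that many suffice. Selecting existing neurons attains this width. A better guarantee must use more than the activation spectrum, or use a nonlinear map before the bottleneck.

## 5 Limitations

These are worst-case results about approximating one layer. They do not predict pre-training loss or contradict the experiments of Liu et al. The hard inputs for Theorems 3.2–3.4 exploit a small neighborhood of the stationary point of $\sigma$. We do not determine the exact value of $\Gamma(k,r)$ for fixed $1<k<r$, or the sharp constants in Theorem 3.5.

## A Proof of Theoretical Results

Throughout, $D$ is a diagonal matrix of independent uniform signs. A *frame* is a matrix with orthonormal columns, and a *contraction* is a matrix of operator norm at most $1$. For a positive definite $d\times d$ matrix $M$, define

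$$\Phi_M(q)=\min_{Z\text{ a }d\times q\text{ frame}}\ \mathbb E_D\operatorname{tr}\big[(Z^\top DMDZ)^{-1}\big].$$

Lemma B.1 turns lower bounds on $\Phi_M$ into hard layers, and Lemma B.2 supplies a suitable $M$.

**Proof of Proposition 3.1.** Let $K\succeq0$ have spectrum $\lambda$ and rank at least $r$. The volume sampling identity (Deshpande et al., 2006; see also the proof of Theorem 4.1 in Guruswami and Sinop, 2012) is

$$
\sum_{|S|=r}\frac{\det K_{SS}}{e_r(\lambda)}\operatorname{tr}\big(K-K_{\cdot S}K_{SS}^{-1}K_{S\cdot}\big)=V_r(\lambda).\tag{1}
$$

Singular $K_{SS}$ are omitted, and the weights sum to one.

For $K=\mathbb E\,yy^\top$, each trace is the error of regressing $y$ on $y_S=\sigma(W_Sx)$. Taking $A=W_S$ for the best $S$ gives $\mathcal E_\sigma(r)^2\le V_r(\lambda)$. If $\operatorname{rank}K<r$, the error is zero. Using $K=\operatorname{Cov}y$ and regression with an intercept gives the bound on $\mathcal E_{\rm bias}$. Finally, $V_r(\lambda)\le\frac{r+1}{r+1-k}\sum_{i>k}\lambda_i$ is Lemma 3.1 of Guruswami and Sinop. ∎

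**Proof of Theorem 3.2.** Apply Lemma B.2 with accuracy $\delta/2$ and $T=I$. It gives $M$ such that $M^{-1}$ has spectrum $\lambda$ and $\Phi_M(d-r)\ge V_r(\lambda)-\delta d/2$ for all $r$. Now apply Lemma B.1 with $\eta=\delta d/2$. The upper bound is Proposition 3.1. ∎

**Discussion.** The choice $W=I$ is inessential. For any $W$ of full row rank, the input $W^\dagger x$ gives the same activations and the same lower bound.

**Proof of Theorem 3.3.** By Proposition 3.1, only lower bounds on $\mathcal E_{\rm any}$ are needed. In each step we apply Lemma B.1 and let $\eta\to0$, with $v=\mathbf 1$ unless stated otherwise.

*Step 1: $\Gamma(k,k)\ge k+1$.* Let $d=k+1$. Take $v=\mathbf 1$ for even $d$ and $v=(1,\dots,1,0)$ for odd $d$. Choose $s\in\{\pm1\}^d$ orthogonal to $v$, and put $M=ss^\top+\mu I$.

Every unit vector $z$ has $\mathbb E_D\,z^\top DMDz=1+\mu$, so Jensen's inequality gives $\Phi_M(1)\ge1/(1+\mu)$. The resulting layer satisfies

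$$s_{>k}(y)^2\le\mathbb E(s^\top y)^2/d=\gamma/(d+\mu).$$

Let $\mu\to0$.

*Step 2: $\Gamma(k,r)\ge1+k/r$.* Let $d\ge r+k$ be a multiple of $k$, and put $q=d-r$. Let $Q$ project onto the vectors that are constant on each of $k$ equal blocks. Put $M=I-(1-\mu)Q$ with $0<\mu<1$. The range of $Q$ contains the mean of $y$, so $s_{>k}(y)^2\le\gamma(d-k)$.

For any $d\times q$ frame $Z$, the largest $q-k$ eigenvalues of $Z^\top DMDZ$ equal $1$. Since $\mathbb E\,DQD=(k/d)I$, the sum of the other $k$ has expectation $k(r+\mu q)/d$. By convexity of $1/t$,

$$\Phi_M(q)\ge q-k+\frac{kd}{r+\mu q}.$$

Let $\mu\to0$ and then $d\to\infty$. This also settles $k=1$.

*Step 3.* Put $m=r-k$ and fix an integer $L\ge7$. We show that for all $m$ sufficiently large in terms of $L$, and all $k\ge1$,

$$\Gamma(k,r)\ge(1-6/L)\,r/m.\tag{2}$$

Set

$$t=Lm,\qquad d=k-1+t,\qquad q=d-r=t-m-1.$$

Let $d'=d$ if $d\le L^2t$, and $d'=Lt$ otherwise. Then $t\le d'\le L^3m$ and $d'-q>m$. We build an example in dimension $d'$ and lift it to dimension $d$.

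Let $\lambda\in\mathbb R^{d'}$ have $t$ entries equal to $1$ and the rest equal to $\kappa=L^5$. Write $V=V_{d'-q}(\lambda)$ and $\theta=V/(d'-q+1)$. The upper inequality of Lemma B.3 rearranges to

$$\frac{t}{1+\theta}\le m+2+\frac{(d'-t)\theta}{\kappa+\theta}.$$

If $\theta\le L$ and $m\ge2L$, the right side is at most $m(1+2/L)$, which forces $\theta\ge L-3$. So in all cases $V\ge(L-3)(d'-q)$.

Let $M_0$ be given by Lemma B.2 for this $\lambda$, with accuracy $1/(2L^3)$. Partition the $d$ coordinates into $d'$ groups of size at least $w=\lfloor d/d'\rfloor$. Let $N\in\{0,1\}^{d'\times d}$ be the incidence matrix of the partition, and put

$$M=N^\top M_0N+\mu I.$$

We have $NN^\top\succeq wI$, and $M_0$ has $t$ eigenvalues equal to $1$. Hence $M$ has $t$ eigenvalues at least $w$. Its other $k-1$ eigenvectors and the mean of $y$ span a space of dimension at most $k$, so

$$s_{>k}(y)^2\le\gamma t/w.\tag{3}$$

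Fix a $d\times q$ frame $Z$. The matrix $ND$ has the same law as $D_0ND_1$, where $D_0$ and $D_1$ are independent sign matrices of sizes $d'$ and $d$. Given $D_1$, take a polar decomposition $ND_1Z=Z_0S^{1/2}$ with $Z_0$ a $d'\times q$ frame. Since $N^\top N$ has unit diagonal, $\mathbb E S=I_q$.

Put $G_0=Z_0^\top D_0M_0D_0Z_0\succeq I/\kappa$ and $S'=S+\mu\kappa I$. Then $Z^\top DMDZ$ is distributed as $G=S^{1/2}G_0S^{1/2}+\mu I$, which has the same spectrum as

$$G_0^{1/2}SG_0^{1/2}+\mu I\ \preceq\ G_0^{1/2}S'G_0^{1/2}.$$

Let $T$ be the positive part of $2I-S'$. Because $1/u\ge\max(2-u,0)$ for $u>0$,

$$\operatorname{tr}G^{-1}\ge\operatorname{tr}(S'^{-1}G_0^{-1})\ge\operatorname{tr}(TG_0^{-1}).$$

Here $\|T\|\le2$ and $\mathbb E\operatorname{tr}T\ge(1-\mu\kappa)q$. Apply Lemma B.2 conditionally on $D_1$, and then average over $D_1$. This gives

$$\Phi_M(q)\ge(1-\mu\kappa)V-m.$$

Letting $\mu\to0$ and using (3), we obtain

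$$\Gamma(k,r)\ge\frac{(L-4)(d'-q)w}{Lm}.$$

If $d'=d$, then $(d'-q)w=r$. Otherwise $d'-q\ge(1-1/L)d'$ and $w\ge(1-1/L)d/d'$, while $d\ge r$. Both cases give (2).

*Step 4.* If $k\le\delta m$, Step 2 gives $\Gamma\ge1+(1-\delta)k/m$. If $k>\delta m$, the same bound follows from (2) with $6/L\le\delta^2/2$. ∎

**Proof of Theorem 3.4.** The number $\mathcal L(\alpha,c)$ is the unique positive solution of $h(u)=1$, where

$$h(u)=\frac{\alpha}{\alpha c+u}+\frac{1-\alpha}{u}$$

is strictly decreasing.

*Upper bound.* Normalize the covariance spectrum $\lambda$ to sum to one, and let $\beta\ge\alpha$ be the sum of its $k$ largest entries. We may assume $V=V_r(\lambda)>0$. Put $\theta=V/(r+1)$. By Lemma B.3 and concavity of $u/(u+\theta)$,

$$r\le\frac{k\beta}{\beta+k\theta}+\frac{1-\beta}{\theta}.$$

The right side is nonincreasing in $\beta$. Replacing $\beta$ by $\alpha$ and dividing by $r+1$ gives

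$$\frac r{r+1}\le\frac{\alpha}{\alpha(r+1)/k+V}+\frac{1-\alpha}{V}.\tag{4}$$

Thus $\limsup V\le\mathcal L(\alpha,c)$ uniformly over admissible spectra. Apply Proposition 3.1.

*Lower bound.* Fix an integer $L>\max(c,1/\alpha)$. Let $\lambda$ have $k$ entries $\alpha/k$ and $Lk$ entries $(1-\alpha)/(Lk)$. Its effective rank is $k$, and its condition number does not depend on $k$. After rescaling, Theorem 3.2 gives layers with relative squared error at least $V-o(1)$, where $V=V_r(\lambda)$. Lemma B.3 gives

$$1\ge\frac{\alpha}{\alpha(r+1)/k+V}+\frac{1-\alpha}{(1-\alpha)(r+1)/(Lk)+V}.$$

Every limit point $u$ of $V$ therefore satisfies $h(u+c/L)\le1$, that is, $u\ge\mathcal L(\alpha,c)-c/L$. Let $L\to\infty$. ∎

**Proof of Theorem 3.5.** *Upper bound.* Apply (4) to the normalized spectrum of $\mathbb E\,yy^\top$, with $r=k=r_\alpha(y)$. Writing $a=(k+1)/k\le2$, it rearranges to $V^2\le a(\alpha a+V)(1-\alpha)$. Identity (1) gives $V\le1$, so $V^2\le6(1-\alpha)$.

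*Construction.* First let $y=x_+$, the coordinatewise ReLU, in dimension $d=k+1$. Choose $s\in\{\pm1\}^d$ in which each sign occurs at least $d/3$ times. Call the two sign classes *sides*. Put $\tau=40d$ and $p(u)=\tau^{-1}e^{u/\tau}\mathbf 1_{u<0}$.

Define the following laws for $x$. In each, all unspecified coordinates are independent with density $p$.

- Under $\nu_0$, no coordinate is specified.
- Under $\nu_i$, $x_i$ is uniform on $[1,6]$.
- Under $\nu_{ij}$, for $s_i\ne s_j$, $x_i=x_j$ is uniform on $[3,4]$.

Let

$$\nu^{(i)}=\tau\nu_0+\nu_i+\sum_{j:s_j\ne s_i}\nu_{ij},\qquad \nu=\sum_{i=1}^d\nu^{(i)}.$$

Only ratios matter, so we integrate against $\nu$ without normalizing it. The energy $\int\|y\|^2d\nu$ is $\Theta(d^2)$. Since $s^\top y=0$ under $\nu_0$ and every $\nu_{ij}$, we have $s_{>k}(y)^2\le36$. We claim that $\mathcal E_{\rm any}(k)^2=\Omega(d)$.

Fix $A$ with $k$ rows and a decoder $f$. Write $\ell(x)=\|x_+-f(Ax)\|^2$. Choose $z\in\ker A$ with $\|z\|_1=\tau$ and $\sum_jz_j\ge0$. Whenever $x-x'\in\mathbb Rz$,

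$$\ell(x)+\ell(x')\ge\tfrac12\|x_+-x'_+\|^2.\tag{5}$$

On some side, the positive entries of $z$ sum to at least $10d$. Let $\mathcal J$ be the set of indices on that side with $z_j\ge5$. Then $\sum_{j\in\mathcal J}(z_j-1)\ge4d$. It suffices to show $\int\ell\,d\nu^{(i)}=\Omega(1)$ for every $i$ on the other side.

*Case $|z_i|\ge1$.* Draw $x\sim\nu_i$ and put $x'=x-7z/z_i$. The event that $x_l<-7|z_l|$ for all $l\ne i$ has probability at least $e^{-7}$. On it, $x'_+=0$ and $x_i'\in[-6,-1]$. The law of $x'$ restricted to this event has density at most

$$\tfrac15e^7\prod_{l\ne i}p(x_l')\le e^7\tau\prod_lp(x'_l).$$

By (5), $\int\ell\,d(\nu_i+\tau\nu_0)\ge e^{-14}/2$.

*Case $|z_i|<1$.* For $j\in\mathcal J$, draw $x\sim\nu_{ij}$ and an independent $u$ uniform on $[1,2]$. Put $x'=x-uz$. The event $\mathcal A_j$ that $x_l<-2|z_l|$ for all $l\ne i,j$ has probability at least $e^{-2}$. On it, $x_i'\in[1,6]$, all other coordinates of $x'$ are negative, and $x_j'\ge-2z_j$.

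Let $\pi_j$ be the law of $x'$ restricted to $\mathcal A_j$. By a linear change of variables, its density is $(z_j-z_i)^{-1}\prod_{l\ne i,j}p(x_l)$. The density of $\nu_i$ at the same point is at least $(5e^2\tau)^{-1}\prod_{l\ne i,j}p(x_l)$. Hence

$$w_j\pi_j\le\nu_i,\qquad\text{where } w_j=\frac{z_j-1}{5e^2\tau}\le1.$$

The measures $\pi_j$ live on disjoint sets. Indeed, suppose that one point $x'$ arose from $j\ne j'$ with times $u\le u'$. Then $(x'+u'z)_j\ge(x'+uz)_j\ge3$, contradicting $\mathcal A_{j'}$. Therefore $\sum_jw_j\pi_j\le\nu_i$, and (5) yields

$$\int\ell\,d\nu^{(i)}\ge\frac{9}{2e^2}\sum_{j\in\mathcal J}w_j\ge\frac{9}{100e^4}.$$

This proves the claim.

*Conclusion.* For general $\sigma$, use the input $Rx$ with $R$ large. Then $\sigma(Rx)/R\to x_+$ uniformly. The quantities $\mathcal E_{\rm any}$, $s_{>k}$ and $\|y\|_{L^2}$ are 1-Lipschitz in $y\in L^2$, so the three estimates persist with absolute constants.

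They give $\Gamma(k,k)=\Omega(d)$, a relative squared tail of $O(d^{-2})$, and a relative squared error of $\Omega(1/d)$. Take $d=\lceil C/\sqrt{1-\alpha}\,\rceil$ for a large absolute constant $C$. Then $r_\alpha(y)\le k$, and the relative squared error at width $r_\alpha(y)$ is $\Omega(\sqrt{1-\alpha})$. ∎

**Proof of Proposition 3.6.** Take a hard layer with $\|y\|\le\rho$, and draw $n$ independent inputs. Consider the truncated losses

$$\min\{\|y-B\sigma(Ax)-b\|^2,\ 4\rho^2\}.$$

Each dominates the loss obtained by projecting the prediction onto the ball of radius $\rho$. Its expectation is therefore at least $\mathcal E_{\rm any}(r)^2$.

These losses form a definable family in the real field with $\exp$ and the Gaussian distribution function. That structure is o-minimal (Wilkie, 1999), and definable families in o-minimal structures have finite VC dimension (Laskowski, 1992). The losses are bounded and continuous in their parameters, so the uniform law of large numbers applies. Almost surely, the lower limit of the optimal empirical squared error is at least $\mathcal E_{\rm any}(r)^2$.

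The empirical second moment and covariance also converge. For statements about effective rank, start from a hard layer at level $\alpha'>\alpha$. For large $n$, the empirical $r_\alpha$ is at most the population $r_{\alpha'}$. Then let $\alpha'\downarrow\alpha$. ∎

## B Auxiliary Lemmas

**Lemma B.1** (a fold produces random signs). *Let $\sigma$ be folded, let $M$ be a positive definite $d\times d$ matrix, and let $\eta>0$. Let $v$ be $(1,\dots,1)$ or $(1,\dots,1,0)$. There are $\gamma>0$ and a layer with $W=I_d$ such that $\mathbb Ey\in\mathbb Rv$, $\operatorname{Cov}y=\gamma M^{-1}$, and*

$$\mathcal E_{\rm any}(d-q)^2\ge\gamma\,(\Phi_M(q)-\eta)\qquad(1\le q<d).$$

*Proof.* Every value $a$ close enough to $\sigma(t_*)$, on the appropriate side, has two preimages $t_-<t_*<t_+$ near $t_*$. By Taylor's theorem, $\sigma'(t_-)/\sigma'(t_+)\to-1$ as $a\to\sigma(t_*)$. Let $\psi_\pm$ be the local $C^1$ inverses of $\sigma$ at $t_\pm$.

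Let $g_0\sim\mathcal N(0,M^{-1})$, and let $g$ have the law of $g_0$ conditioned on $g_0^\top Mg_0<R^2$. By rotational symmetry of $M^{1/2}g$, we have $\mathbb Eg=0$ and $\operatorname{Cov}g=c_RM^{-1}$ with $0<c_R\le1$. Also $\|g\|\le\rho:=R\|M^{-1}\|^{1/2}$.

For small $\varepsilon>0$ and independent uniform signs $\xi_i$, put

$$y=av+\varepsilon g,\qquad x_i=\psi_{\xi_i}(y_i).$$

If $v_d=0$, instead fix $\xi_d=+1$ and use the local inverse of $\sigma$ at $0$ in that coordinate. Then $y=\sigma(x)$ has the required mean and covariance, with $\gamma=c_R\varepsilon^2\le\varepsilon^2$.

Fix an encoder $A$. Enlarging its row space can only help, so assume that it has rank $d-q$. We bound the error conditionally on $\xi$. Let $x^\xi$ be the input corresponding to $g=0$, and set

$$J_\xi=\operatorname{diag}(\sigma'(x^\xi_i)),\qquad u=J_\xi(x-x^\xi)/\varepsilon,\qquad A_\xi=AJ_\xi^{-1}.$$

As $\varepsilon\to0$, the injective map $g\mapsto u$ tends to the identity in $C^1$ on bounded sets. Hence $\|u-g\|\to0$ uniformly. By change of variables and Scheffé's lemma, the law of $u$ also tends to that of $g$ in total variation.

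Since $Ax=Ax^\xi+\varepsilon A_\xi u$, the conditional error of any decoder has the form $\varepsilon^2\mathbb E\|g-h(A_\xi u)\|^2$. Projecting onto a ball, we may assume $\|h\|\le\rho$. The two convergence statements give, uniformly in $A$ and $h$,

$$
\begin{aligned}
\mathbb E\|g-h(A_\xi u)\|^2
&\ge\mathbb E\|g-h(A_\xi g)\|^2-o_\varepsilon(1)\\
&\ge\mathbb E\|g_0-h(A_\xi g_0)\|^2-\zeta_R-o_\varepsilon(1).
\end{aligned}
$$

Here $\zeta_R=\mathbb E[(\|g_0\|+\rho)^2;\ g_0^\top Mg_0\ge R^2]$ tends to $0$ as $R\to\infty$.

For a subspace $U$ with frame $Z$, write $\varphi(U)=\operatorname{tr}[(Z^\top MZ)^{-1}]$. Given $A_\xi g_0$, the vector $g_0$ is Gaussian on a translate of $\ker A_\xi=J_\xi\ker A$, with precision the restriction of $M$. Therefore

$$\mathbb E\|g_0-h(A_\xi g_0)\|^2\ge\varphi(J_\xi\ker A).$$

Let $J_+$ correspond to all signs positive, and put $U=J_+\ker A$. Then $J_\xi=\operatorname{diag}(\xi)F_\xi J_+$, where $F_\xi\to I$ as $a\to\sigma(t_*)$. By continuity and compactness of the Grassmannian,

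$$\varphi(J_\xi\ker A)-\varphi(\operatorname{diag}(\xi)U)\to0$$

uniformly in $A$. The average of $\varphi(\operatorname{diag}(\xi)U)$ over $\xi$ is at least $\Phi_M(q)$. Fixing $\xi_d$ does not change this average, since $\xi$ and $-\xi$ give the same subspace.

Choose $a$, then $R$, then $\varepsilon$, so that the losses total at most $\eta$ for every $q$. ∎

**Lemma B.2** (one matrix that is hard for all frames). *Fix $\kappa\ge1$ and $\delta>0$. For all $d\ge d_0(\kappa,\delta)$ and every $\lambda\in[1,\kappa]^d$, there is a symmetric $M$ such that $M^{-1}$ has spectrum $\lambda$ and*

$$\Big|\mathbb E_D\operatorname{tr}\big[T(Z^\top DMDZ)^{-1}\big]-\frac{\operatorname{tr}T}{q}V_{d-q}(\lambda)\Big|\le\delta d$$

*for all $1\le q<d$, all $d\times q$ frames $Z$, and all $q\times q$ contractions $T$.*

*Proof.* Let $M=O\operatorname{diag}(\lambda)^{-1}O^\top$, with $O$ Haar distributed on $SO(d)$. Then $\|M\|\le1$. Changing the sign of a column of $O$ leaves $M$ unchanged, so the law of $M$ is invariant under all orthogonal conjugations.

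We use concentration on $SO(d)$ (Meckes, 2019, Theorem 5.17). If $F$ is $L$-Lipschitz in Frobenius norm and $d\ge3$, then for an absolute constant $c>0$,

$$\Pr(F\ge\mathbb EF+u)\le e^{-cdu^2/L^2}.$$

All estimates below are uniform in $\lambda$.

*Step 1: a good event.* Fix $\ell\ge1$. A *word of degree $j\ge0$* is a function

$$H(O)=\Lambda_0M\Lambda_1\cdots M\Lambda_j,$$

where the $\Lambda_i$ are fixed diagonal contractions. Its law is invariant under conjugation by sign matrices. Its mean $\bar H$ is thus a diagonal contraction, that is, a word of degree zero.

Let $\mathcal C$ be the set of matrices whose entries are at most $d^{-1/2}\log d$ in absolute value. Call $O$ *good* if every word of degree at most $\ell$ satisfies

$$\operatorname{dist}_F(H(O)-\bar H,\ \mathcal C)\le3\log d.\tag{6}$$

We show that $O$ is good with probability $1-o(1)$. Each such word is $2\ell$-Lipschitz in $O$. A given entry of $H-\bar H$ therefore exceeds $d^{-1/2}\log d$ in absolute value with probability at most $2e^{-c_\ell\log^2d}$. The distance in (6) is always at most $2\sqrt d$, so its mean is at most $1$ for large $d$.

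This distance is itself $2\ell$-Lipschitz, so it exceeds $1+\log d$ with probability at most $e^{-c_\ell d\log^2d}$. Rounding the entries of the $\Lambda_i$ to multiples of $1/d$ changes $H-\bar H$ by $O_\ell(d^{-1/2})$ in Frobenius norm. There are only $e^{O_\ell(d\log d)}$ rounded words, and a union bound finishes this step.

*Step 2: moments agree on the good event.* Let $P_1,\dots,P_p$ be contractions, and let $H_1,\dots,H_p$ be words of total degree at most $\ell$. Define

$$F(O)=\mathbb E_D\operatorname{tr}\prod_{j=1}^p\big(P_j\,DH_j(O)D\big).$$

We claim that for fixed $p$,

$$F(O)-F(O')=o(d)\tag{7}$$

uniformly over good $O,O'$ and over all choices of the $P_j$ and $H_j$.

For $p=1$, $F(O)=\sum_i(P_1)_{ii}H_1(O)_{ii}$. By (6), this is within $4\sqrt d\log d$ of $\operatorname{tr}(P_1\bar H_1)$.

Let $p\ge2$, and let $\Delta_j$ be the diagonal part of $P_j$. Define $F^\circ$ by replacing every $P_j$ with $P_j^\circ=P_j-\Delta_j$ and every $H_j$ with $H_j-\bar H_j$. Expanding, $F^\circ-F$ is a signed sum of fewer than $4^p$ expressions, each containing some $\Delta_j$ or $\bar H_j$. With cyclic indices,

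$$
(DH_{j-1}D)\Delta_j(DH_jD)=D(H_{j-1}\Delta_jH_j)D,\qquad
P_j(D\bar H_jD)P_{j+1}=P_j\bar H_jP_{j+1}.
$$

Each expression therefore has the form of $F$ with $p-1$ factors and no larger total degree. By induction, it remains to show that $F^\circ(O)=o(d)$ for good $O$.

Use (6) to write $H_j-\bar H_j=H_j'+H_j''$, with $H_j'\in\mathcal C$ and $\|H_j''\|_F\le3\log d$. We have $\|H_j'\|\le2+3\log d$ and $\|P_j^\circ\|\le2$. By the inequality $|\operatorname{tr}(XY)|\le\sqrt d\,\|X\|_F\|Y\|$, dropping the $H_j''$ changes $F^\circ$ by $O_p(\sqrt d\log^pd)$. With $D=\operatorname{diag}(\xi)$, what remains is

$$
\sum_{a_1,b_1,\dots,a_p,b_p}\mathbb E\Big[\prod_j\xi_{a_j}\xi_{b_j}\Big]\prod_jP_j^\circ(a_j,b_j)\,H_j'(b_j,a_{j+1}).\tag{8}
$$

A nonzero term has $a_j\ne b_j$ for all $j$, and each index value occurs an even number of times. Group the terms by their pattern of equal indices. There are $O_p(1)$ patterns. Each defines a loopless multigraph with edges $\{a_j,b_j\}$ and minimum degree at least two. For each pattern,

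$$\sum_{\text{vertex labels}}\ \prod_j|P_j^\circ(a_j,b_j)|\le\prod_j\|P_j^\circ\|_F\le d^{p/2}.$$

To see this, drop the requirement that the labels be distinct and sum over one vertex at a time. At each vertex use $\sum_i\prod_e|f_e(i)|\le\prod_e\|f_e\|_2$, which holds for two or more factors.

The entries of the $H_j'$ contribute a factor of at most $d^{-p/2}\log^pd$. Hence (8) is $O_p(\log^pd)$, which proves (7).

Since $|F|\le d$ and the bad event has probability $o(1)$, every good $O$ satisfies

$$F(O)=\mathbb E_{O'}F(O')+o(d)\tag{9}$$

simultaneously for all $P_j$ and $H_j$. In particular, the $P_j$ may be chosen after $O$.

*Step 3: from moments to the inverse.* The spectrum of $G=Z^\top DMDZ$ lies in $[1/\kappa,1]$. Choose a polynomial within $\delta/8$ of $1/u$ on this interval. Let $\ell\ge1$ bound its degree, and fix a good $O$.

For $1\le p\le\ell$, the quantity $\mathbb E_D\operatorname{tr}(TG^p)$ has the form $F$, with $H_j=M$, $P_1=ZTZ^\top$ and $P_2=\dots=P_p=ZZ^\top$. By (9), for large $d$, $\mathbb E_D\operatorname{tr}(TG^{-1})$ is within $\delta d/2$ of its Haar mean for all $Z$ and $T$. By orthogonal invariance, that mean is $\omega_q\operatorname{tr}T/q$ for a number $\omega_q$ independent of $Z$ and $T$.

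To identify $\omega_q$, take $T=I$, and let $Z$ consist of the coordinate vectors outside a set $S$ of size $d-q$. With $K=M^{-1}$, the Schur complement formula gives

$$\operatorname{tr}G^{-1}=\operatorname{tr}\big(K-K_{\cdot S}K_{SS}^{-1}K_{S\cdot}\big).$$

All these numbers are within $\delta d/2$ of $\omega_q$. By (1), so is their weighted average $V_{d-q}(\lambda)$. Since $|\operatorname{tr}T|\le q$, the lemma follows. ∎

**Lemma B.3.** *Suppose that $\lambda\ge0$ has more than $r$ nonzero entries, and put $\theta=V_r(\lambda)/(r+1)$. Then*

$$r\le\sum_i\frac{\lambda_i}{\lambda_i+\theta}\le r+1.$$

*Proof.* Consider a sum of independent Bernoulli variables with means $\lambda_i/(\lambda_i+\theta)$. It equals $j$ with probability proportional to $e_j(\lambda)\theta^{-j}$. This sequence is log-concave by Newton's inequalities, and it takes equal values at $r$ and $r+1$. Both are therefore modes. By Darroch (1964), every mode of a sum of independent Bernoulli variables is within $1$ of its mean. ∎
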